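# GENERALIZED SEMI-INFINITE OPTIMIZATION: ON AFFINE MODELS WHICH PRESERVE CONVEXITY

Claude

*Autonomous unpublished manuscript*

We consider the problem

$$
\mathcal P_{SI}\qquad
\begin{cases}
\text{Minimize } f(x)\ \text{ on } M_{SI}[h,g],\quad\text{where}\\[2pt]
M_{SI}[h,g]:=\{x\in\mathbb R^n\mid h_i(x)=0\ (i\in I),\ \ g(x,y)\ge0\ (y\in Y(x))\}.
\end{cases}
$$

The sets $Y(x)\subseteq\mathbb R^q$ are given by finitely many constraints. We assume that these satisfy LICQ and have Hölder continuous derivatives, and that the equality constraints are affine in $y$ and of full rank. We show that the reduction to an ordinary semi-infinite problem can then be made by a substitution $y=c(x)+A(x)z$ which is affine in the new index $z$.

Suppose also that $x$ ranges over a compact region and that the $Y(x)$ are nonempty and uniformly bounded. If the inequality functions are concave in $y$, one compact convex index set with LICQ suffices, so convex lower level problems stay convex. For Lipschitz derivatives, $q(n+2)$ index variables suffice locally, and $q(n+1)$ in the convex case. Both numbers are optimal, the second for $q\ge2$. For $C^1$-data, or for nonlinear equality constraints, an affine substitution need not exist in any dimension.

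## 1. Introduction, a local affine model

In a generalized semi-infinite problem the index set moves with the decision variable. We take

$$
Y(x)=\{y\in\mathbb R^q\mid u_k(x,y)=0\ (k\in K),\ \ v_\ell(x,y)\ge0\ (\ell\in L)\}. \tag{1.1}
$$

The sets $I,K,L$ are finite and all functions are of class $C^1$. Adding the constraint $1\ge0$ if necessary, we may assume $L\ne\emptyset$. We fix a nonempty open set $\mathcal U^0\subseteq\mathbb R^n$ and put

$$
X:=\overline{\mathcal U^0},\qquad \Gamma:=\{(x,y)\mid x\in X,\ y\in Y(x)\}.
$$

Weber [13, Theorem 1.2] proved that, under the linear independence constraint qualification (LICQ) for the sets $Y(x)$, the problem $\mathcal P_{SI}$ is equivalent on $X$ to an ordinary semi-infinite problem. The new problem has $C^1$-data and at most countably many compact index sets, each satisfying LICQ. In the bounded case there are finitely many. A related transformation is due to Still [12].

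This reduction uses nonlinear changes of coordinates, so it may destroy convexity of the lower level problem $\min\{g(x,y)\mid y\in Y(x)\}$. That is a serious loss, because feasibility of $x$ depends on the global minimum of this problem. Schwientek, Seidel and Küfer [10] assume that a global transformation exists and design their algorithm around this loss. Diehl, Houska, Stein and Steuermann [6] use lower level duality instead, at the price of new decision variables.

We ask whether the transformation can be chosen affine in the index.

**Definition 1.1.** An *affine model* of dimension $N$ over $X'\subseteq X$ consists of a compact set $Z\subset\mathbb R^N$ and a map $T$ such that

$$
T(x,z)=c(x)+A(x)z,\qquad Y(x)=T(x,Z)\quad(x\in X'), \tag{1.2}
$$

where $c$ and $A$ are of class $C^1$ on $\mathbb R^n$. A compact set is *regular* if it is defined by finitely many $C^1$-inequalities $v^0_\ell(z)\ge0$ which satisfy LICQ at all its points. It is *convex regular* if the $v^0_\ell$ are also concave.

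Such formulas are familiar for boxes, simplices and ellipsoids. The Lipschitz parametrizations of general convex-valued maps [2, Chapter 9] need be neither differentiable nor affine in the index. The closest geometric result we know is the theorem of Burago and Ivanov [5] that compact smooth Finsler manifolds embed isometrically into finite-dimensional normed spaces. In dual form it represents smooth families of smooth, symmetric, strictly convex bodies as linear images of one body. We have to admit corners, flat faces, nonconvex sets and Hölder derivatives, and we require LICQ for the new index set.

In an affine model every $T(\cdot,z)$ is a selection of $Y$. The use of selections through prescribed points as ordinary constraints also underlies the polynomial extensions of Nie, Wang, Ye and Zhong [9] and of Hu and Nie [7].

We use the following assumptions.

**Assumption A (Boundedness).** *$\Gamma$ is bounded, and $Y(x)\neq\emptyset$ for all $x\in X$.*

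**Assumption B (LICQ).** *At each point of $\Gamma$ the vectors $D_yu_k$ $(k\in K)$ and $D_yv_\ell$ ($\ell$ active) are linearly independent.*

**Assumption $\mathrm C_\alpha$ (Hölder derivatives, affine equalities).** *The derivatives of $u$ and $v$ are locally Hölder continuous with exponent $\alpha\in(0,1]$. If $K\neq\emptyset$, then $u(x,y)=U(x)y-u_0(x)$, where $U(x)$ has full row rank for $x\in X$.*

**Assumption D (Convexity).** *The functions $v_\ell(x,\cdot)$ are concave on $\mathbb R^q$ for $x\in X$.*

Theorem 1.4 gives the reduction of [13] with an affine substitution, and Theorem 2.1 gives a global model with a single constraint. The only hypothesis of Theorem 1.4(b) beyond those of [13] is $\mathrm C_\alpha$. Section 3 shows that neither Hölder continuity nor the affine form of $u$ can be omitted if an affine model is to exist. The reader may look at these statements before the preparations which follow.

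Throughout, $\theta:=1+\alpha$. Our first tool is a finite-dimensional space of $C^1$-functions which can absorb a Taylor remainder of order $\theta$ at every point.

**Lemma 1.2.** *For each $\alpha\in(0,1]$ there are a finite-dimensional space $V_\alpha\subset C^1(\mathbb R^n)$, containing the affine functions, and a continuous map $\mathbb R^n\ni a\mapsto\beta_a\in V_\alpha$ such that*

$$
\beta_a(a)=0,\qquad \beta_a(x)\ge|x-a|^{\theta}\quad(a,x\in\mathbb R^n). \tag{1.3}
$$

*For $\alpha=1$ one can take $V_1=\operatorname{span}\{1,x_1,\dots,x_n,|x|^2\}$ and $\beta_a(x)=|x-a|^2$.*

The proof separates scales into residue classes, as in Assouad's embedding theorem [1]. The function $F$ below is a paraproduct in the sense of Bony [4].

*Proof.* Let $\alpha<1$ and $\gamma=\alpha/2$. We first work on the line. Let $M$ be a positive integer, to be chosen, and let $\equiv$ denote congruence modulo $M$. With $j,k\ge0$ and $0\le\nu<M$, put

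$$
G_\nu(t)=\sum_{k\equiv\nu}2^{-k(1+\gamma)}e^{\mathrm i2^kt},\qquad
\Theta_\nu(a)=\sum_{j\equiv\nu}2^{-j\gamma}e^{-\mathrm i2^ja},
$$

$$
F(t)=\sum_{j<k,\ j\equiv k}2^{-j\gamma-k(1+\gamma)}e^{\mathrm i(2^k-2^j)t}.
$$

The series for $G_\nu$ and $F$ converge absolutely in $C^1$, and $\Theta_\nu$ is continuous. Let $b_a$ be the function $\operatorname{Re}\big(F-\sum_\nu\Theta_\nu(a)G_\nu\big)$ minus its first order Taylor polynomial at $a$.

Write $\omega=t-a$, $E(\sigma)=e^{\mathrm i\sigma}-1-\mathrm i\sigma$ and $\mu(\sigma)=\min\{\sigma^2,|\sigma|\}$. Then

$$
b_a(t)=\operatorname{Re}\sum_{j\equiv k}2^{-k\theta}\,2^{(k-j)\gamma}\,e^{\mathrm i(2^k-2^j)a}\,\Delta_{jk},
$$

where

$$
\Delta_{jk}=\begin{cases}-E(2^k\omega),&j\ge k,\\ E((2^k-2^j)\omega)-E(2^k\omega),&j<k.\end{cases}
$$

From $|E|\le2\mu$ and $|E'(\sigma)|\le\min\{|\sigma|,2\}$ we get $|\Delta_{jk}|\le2\min\{1,2^{j-k}\}\,\mu(2^k\omega)$. Since $1-\gamma\ge\gamma$, a term with $j\ne k$ has modulus at most

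$$
2\cdot2^{-|j-k|\gamma}\,2^{-k\theta}\mu(2^k\omega).
$$

As $1<\theta<2$, splitting at $2^k|\omega|=1$ into two geometric series gives $\sum_k2^{-k\theta}\mu(2^k\omega)\le C|\omega|^\theta$, with $C$ depending only on $\alpha$. So the terms with $j\ne k$ contribute at most $4C(2^{M\gamma}-1)^{-1}|\omega|^\theta$ in modulus. We choose $M$ so that this is at most $|\omega|^\theta/18$.

The terms with $j=k$ are $2^{-k\theta}(1-\cos2^k\omega)\ge0$. If $0<|\omega|\le1$, the one with $1\le2^k|\omega|<2$ is at least $|\omega|^\theta/9$. If $|\omega|>1$, then $\omega^2\ge|\omega|^\theta$. In both cases $b_a(t)+\omega^2\ge|\omega|^\theta/18$.

In $\mathbb R^n$ we put

$$
\beta_a(x)=18\sum_{i=1}^n\big(b_{a_i}(x_i)+(x_i-a_i)^2\big).
$$

This satisfies (1.3), because $\sum_i|x_i-a_i|^\theta\ge|x-a|^\theta$. It is a linear combination, with coefficients continuous in $a$, of the functions $1$, $x_i$, $\operatorname{Re}G_\nu(x_i)$, $\operatorname{Im}G_\nu(x_i)$ and $|x|^2+\sum_i\operatorname{Re}F(x_i)$. Let $V_\alpha$ be their span. ∎

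For the rest of Sections 1 and 2, Assumptions B and $\mathrm C_\alpha$ hold.

**Removing the equalities.** Let $K\ne\emptyset$. Define $U^+=U^T(UU^T)^{-1}$ near $X$, and extend it to $\mathbb R^n$ by a smooth cutoff. Put $c_0=U^+u_0$ and $P=\mathrm{Id}-U^+U$. For $x\in X$, the matrix $P(x)$ is the orthogonal projector onto $\ker U(x)$. Let $\widetilde Y(x)$ consist of all $w\in\mathbb R^q$ with

$$
v_\ell(x,c_0(x)+P(x)w)\ge0\quad(\ell\in L),\qquad 1-|w-P(x)w|^2\ge0 .
$$

Then $Y(x)=c_0(x)+P(x)\widetilde Y(x)$ on $X$. The active gradients $D_yv_\ell\,P$ are independent by Assumption B. If the last constraint is active, its gradient is nonzero and orthogonal to them. Thus $\widetilde Y$ satisfies B and $\mathrm C_\alpha$, and it inherits A and D when these hold.

A substitution $\widetilde T$ for $\widetilde Y$ gives the substitution $c_0+P\widetilde T$ for $Y$, with the same index sets. Hence we may assume $K=\emptyset$ in all constructions.

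**Local selections.** Let $\Gamma'\subseteq\Gamma$ be compact. For small $\varepsilon>0$, the gradients $D_yv_\ell$ with $v_\ell\le\varepsilon$ are independent at every point of $\Gamma'$. So there are continuous maps $W:\Gamma'\to\mathbb R^{q\times n}$ and $\xi:\Gamma'\to\mathbb R^q$ with

$$
D_xv_\ell+D_yv_\ell\,W=0,\qquad D_yv_\ell\,\xi=1\qquad\text{wherever } v_\ell\le\varepsilon . \tag{1.4}
$$

Indeed, near a given point no further index satisfies $v_\ell\le\varepsilon$. A right inverse therefore gives continuous local solutions, and a partition of unity combines them.

Put $e_{a,y}(x)=y+W(a,y)(x-a)$. There are $\kappa\ge4$ and $\eta\in(0,1)$ such that, for all $(a,y)\in\Gamma'$ and $\ell\in L$,

$$
v_\ell\big(x,e_{a,y}(x)+t\xi'\big)\ge\frac t4
\quad\text{if}\quad \kappa|x-a|^\theta\le t\le\eta,\ \ |\xi'-\xi(a,y)|\le\eta. \tag{1.5}
$$

To see this, note that all points involved lie in a compact set independent of $\kappa$ and $\eta$. If $v_\ell(a,y)\le\varepsilon$, then Taylor's formula and (1.4) give the lower bound

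$$
t(1-C\eta)-C(|x-a|^\theta+t^\theta)\ \ge\ t\,(1-C\eta-C/\kappa-C\eta^\alpha).
$$

Otherwise $\varepsilon-C(\eta^{1/\theta}+\eta)$ is a lower bound. Both are at least $t/4$ for large $\kappa$ and small $\eta$.

Now define

$$
\zeta_{a,y}(x)=e_{a,y}(x)+\kappa\,\beta_a(x)\,\xi(a,y). \tag{1.6}
$$

Its components belong to $V_\alpha$ and depend continuously on $(a,y)$. Choose $\rho>0$ such that $\kappa\beta_a(x)\le\eta$ whenever $(a,y)\in\Gamma'$ and $|x-a|\le2\rho$. Then (1.3) and (1.5) give

$$
\zeta_{a,y}(a)=y,\qquad v_\ell(x,\zeta_{a,y}(x))\ge|x-a|^\theta\quad(|x-a|\le2\rho,\ \ell\in L). \tag{1.7}
$$

**Regular index sets.** The coefficients of these selections will be the new indices. We have to enclose them in a regular set without creating infeasible selections.

Let $X'\subseteq X$ be compact and nonempty. Let $T(x,z)=c(x)+A(x)z$, with $c,A$ of class $C^1$ and $A(x)$ surjective on $X'$. Call $z$ *admissible* if $T(x,z)\in Y(x)$ for all $x\in X'$ and there is at most one $x\in X'$ at which some $v_\ell(x,T(x,z))$ vanishes. Such an $x$ is the *contact point* of $z$.

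**Lemma 1.3.** *Let $K=\emptyset$. Every nonempty compact set $\mathcal C$ of admissible vectors lies in a regular set $Z$ with $T(x,Z)\subseteq Y(x)$ for all $x\in X'$. Under Assumption D, $Z$ can be chosen convex regular.*

*Proof.* Put

$$
\tau_\ell(z)=\max_{x\in X'}\big(-v_\ell(x,T(x,z))\big),\qquad E_\ell=\{z\in\mathcal C\mid\tau_\ell(z)=0\}.
$$

The functions $\tau_\ell$ are locally Lipschitz, and nonpositive on $\mathcal C$. We need a regular set between $\mathcal C$ and $\bigcap_\ell\{\tau_\ell\le0\}$.

For $z\in E_\ell$ the only maximizer is the contact point $a$ of $z$, and maximizers for nearby vectors tend to $a$. By Danskin's argument, $\tau_\ell$ is strictly differentiable at $z$, with

$$
D\tau_\ell(z)=-D_yv_\ell(a,T(a,z))\,A(a).
$$

The point $a$ is the same for all $\ell$ with $z\in E_\ell$. Hence these gradients are linearly independent. In Steps 1 and 2 we treat each $\ell$ separately and omit the index.

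*Step 1: the general case.* Replace $\tau$ by $\min\{1,\max\{\tau,\operatorname{dist}(\cdot,\mathcal C)-1\}\}$. This changes neither the sign of $\tau$ on $\mathcal C$ nor its values near $E$. The set $\{\tau\le0\}$ can only shrink and becomes bounded, and $\tau$ now has a global Lipschitz constant $\Lambda>0$.

Choose a $C^\infty$-function $\delta\ge0$ with zero set $E$ and with $4\Lambda\delta\le-\tau$ on $\mathcal C$. A rapidly convergent series of bump functions supported off $E$ will do. Note that $D\delta=0$ on $E$. With a smooth probability density $\psi$ supported in the unit ball, put

$$
\tilde\tau(z)=\int\tau(z+\delta(z)w)\,\psi(w)\,dw .
$$

Then $|\tilde\tau-\tau|\le\Lambda\delta$, and $\tilde\tau$ is $C^\infty$ off $E$. As $z',z''$ tend to a point of $E$, we have $\delta(z')-\delta(z'')=o(|z'-z''|)$. So $\tilde\tau$ is strictly differentiable there, with the same derivative as $\tau$. Being strictly differentiable everywhere, it is $C^1$.

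For $t\in(\Lambda,2\Lambda)$ put $v^0=-\tilde\tau-t\delta$. Then $v^0\le-\tau$ everywhere and $v^0\ge\Lambda\delta$ on $\mathcal C$. Off $E$ we have $v^0=\delta\,(\Sigma-t)$ with the smooth function $\Sigma=-\tilde\tau/\delta$.

*Step 2: the convex case.* Under Assumption D we proceed differently, keeping the original functions $\tau$, which are convex. By the independence of the gradients there is a point $z^*$ where all of them are negative. Replace $\mathcal C$ by $\operatorname{conv}(\mathcal C\cup\{z^*\})$, and $E$ accordingly. The new set is admissible: by concavity, a contact point of a convex combination is a contact point of each vector occurring in it with positive weight. We may assume $z^*=0$.

The set $Q=\{\tau+\operatorname{dist}(\cdot,\mathcal C)^2\le0\}$ is compact and convex. It contains $\mathcal C$ and has $0$ in its interior. At $z\in E$ its outer normals are the positive multiples of $D\tau(z)$. Let $O$ be the intersection of $\{\tau<0\}$ with an open ball containing $Q$. Then $Q\subseteq\overline O$ and $Q\cap\partial O=E$. Therefore the compact convex sets

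$$
Q_k=\operatorname{conv}\big(Q\cup(1-\tfrac1k)\overline O\big)\qquad(k\ge1)
$$

also meet $\partial O$ only in $E$.

Every closed convex set in $\mathbb R^N$ is the zero set of a nonnegative convex $C^\infty$-function [3]. Choose such a function $\phi_k$ for $Q_k$, scaled so that $\phi_k\ge1$ on the compact set $\{z\in\partial O\mid\operatorname{dist}(z,Q)\ge1/k\}$. The sum $\Sigma=\sum_k\phi_k$ is convex and lower semicontinuous. It vanishes on $Q$ and is $+\infty$ on $\partial O\setminus E$. On $O$ the sum is locally finite, hence smooth.

For $t>0$, the compact convex set $Z_t=\{z\in\overline O\mid\Sigma(z)\le t\}$ thus satisfies

$$
Q\subseteq Z_t\subseteq O\cup E,\qquad \partial Z_t=E\cup\{z\in O\mid\Sigma(z)=t\}.
$$

Each boundary point has a unique supporting hyperplane. On $E$ this follows from $Q\subseteq Z_t$. Elsewhere it follows from $D\Sigma\ne0$, which holds because $\Sigma(0)<t$. So the gauge $p$ of $Z_t$ is differentiable away from $0$. The function $v^0=1-p^2$ is concave and differentiable, hence $C^1$, and it defines $Z_t$.

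*Step 3: LICQ.* In either case $Z=\bigcap_\ell\{v^0_\ell\ge0\}$ is compact and satisfies the required inclusions. At $z\in\mathcal C$, the constraint $\ell$ is active exactly if $z\in E_\ell$, and its gradient is then a nonzero multiple of $D\tau_\ell(z)$. So LICQ holds on $\mathcal C$.

At $z\in Z\setminus\mathcal C$, an active constraint satisfies $\Sigma_\ell(z)=t_\ell$, and its gradient is $D\Sigma_\ell(z)$ times a nonzero factor. By Sard's theorem we can choose $(t_\ell)_{\ell\in L}$ so that, for every nonempty $L'\subseteq L$, the vector $(t_\ell)_{\ell\in L'}$ is a regular value of $(\Sigma_\ell)_{\ell\in L'}$ on the common domain of smoothness. Then LICQ holds on all of $Z$. ∎

Fix a basis $\varphi_1,\dots,\varphi_d$ of $V_\alpha$ and put $T_\alpha(x,z)=\sum_\nu\varphi_\nu(x)z_\nu$, with $z_\nu\in\mathbb R^q$. For $\alpha=1$ we write this as

$$
T_1(x,z)=z_0+\sum_{i=1}^nx_iz_i+|x|^2z_{n+1}. \tag{1.8}
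$$

The map $T_\alpha$ depends only on $n$, $q$ and $\alpha$, and not on the problem.

**Theorem 1.4.** *Let Assumptions B and $\mathrm C_\alpha$ hold. Put $N=q\dim V_\alpha$, so that $N=q(n+2)$ for $\alpha=1$. Let $T=T_\alpha$ if $K=\emptyset$, and $T=c_0+PT_\alpha$ otherwise.*

*(a) Under Assumption A, every $\bar x\in X$ has a neighborhood $X'$ in $X$ and a regular set $Z\subset\mathbb R^N$ such that $Y(x)=T(x,Z)$ for all $x\in X'$.*

*(b) Without Assumption A, there are at most countably many regular sets $Z^j\subset\mathbb R^N$ and smooth functions $\chi_j:\mathbb R^n\to[0,1]$ $(j\in J)$, independent of $f,h,g$, such that the $C^1$-functions*

$$
g_j^0(x,z)=\chi_j(x)\,g(x,T(x,z))+1-\chi_j(x)
$$

*satisfy*

$$
M_{SI}[h,g]\cap X=\{x\in X\mid h_i(x)=0\ (i\in I),\ \ g^0_j(x,z)\ge0\ (z\in Z^j,\ j\in J)\}. \tag{1.9}
$$

*If $\Gamma$ is bounded, $J$ is finite.*

*(c) Under Assumption D, the index sets in (a) and (b) can be chosen convex regular.*

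*Proof.* Take a compact $\Gamma'\subseteq\Gamma$, the corresponding $\rho$, and a point $\bar x$ in the projection of $\Gamma'$ to $\mathbb R^n$. Put $X'=\{x\in X\mid|x-\bar x|\le\rho\}$. By (1.7), the coefficient vectors of the selections $\zeta_{a,y}$ with $(a,y)\in\Gamma'$ and $a\in X'$ form a compact admissible set. The maps $T_\alpha(x,\cdot)$ are surjective, since $V_\alpha$ contains the constants. Lemma 1.3 gives a regular set $Z$, convex regular under D, with

$$
\{y\mid(x,y)\in\Gamma'\}\subseteq T(x,Z)\subseteq Y(x)\qquad(x\in X').
$$

For (a), take $\Gamma'=\Gamma$.

For (b), exhaust $\Gamma$ by compact sets $\Gamma'$; one suffices if $\Gamma$ is bounded. Cover the projection of each by finitely many balls of radius $\rho/2$ centered in it. For each ball take the set $Z^j$ just constructed, and a function $\chi_j$ which is $1$ on the ball and is supported in the concentric open ball of radius $\rho$.

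Let $x\in X$. If $\chi_j(x)>0$, then $T(x,Z^j)\subseteq Y(x)$, which gives "$\subseteq$" in (1.9). Conversely, every $y\in Y(x)$ equals $T(x,z)$ for some $z\in Z^j$ with $\chi_j(x)=1$. This gives "$\supseteq$". ∎

## 2. Convexity, a global affine model

We now remove the cutoff functions and pass to a single index set.

**Theorem 2.1.** *Let Assumptions A, B and $\mathrm C_\alpha$ hold. Suppose that Assumption D holds or that $X$ is convex. Then there is an affine model $(T,Z)$ over all of $X$ with $Z$ regular. For every $g$, the function $g^0(x,z)=g(x,T(x,z))$ therefore satisfies*

$$
\min_{z\in Z}g^0(x,z)=\min_{y\in Y(x)}g(x,y)\qquad(x\in X), \tag{2.1}
$$

*and on $X$ the problem $\mathcal P_{SI}$ is equivalent to the ordinary problem with the single semi-infinite constraint $g^0(x,z)\ge0$ $(z\in Z)$.*

*Under Assumption D, $Z$ can be chosen convex regular. If also $g(x,\cdot)$ is convex, the left side of (2.1) is then a convex program satisfying LICQ. If $K=\emptyset$ and $\alpha=1$, then $T$ can be chosen polynomial.*

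*Proof.* We assume $K=\emptyset$ and use (1.4)–(1.7) with $\Gamma'=\Gamma$. Fix $(\bar a,\bar y)\in\Gamma$.

*Step 1: there is a continuous selection $\sigma$ of $Y$ on $X$ with $\sigma(\bar a)=\bar y$.* Under D, cover $X$ by finitely many open balls of radius $\rho$ with centers $a_j\in X$, where $a_1=\bar a$. Choose $y_j\in Y(a_j)$ with $y_1=\bar y$, and a subordinate partition of unity with $\lambda_1(\bar a)=1$. Put $\sigma=\sum_j\lambda_j\zeta_{a_j,y_j}$.

If instead $X$ is convex, take an integer $m\ge\operatorname{diam}(X)/\rho$. For $x\in X$ put

$$
a_i=\bar a+\tfrac im(x-\bar a),\qquad y_0=\bar y,\qquad y_{i+1}=\zeta_{a_i,y_i}(a_{i+1}),
$$

and $\sigma(x)=y_m$. In both cases (1.7) shows that $\sigma$ is as required.

*Step 2: a selection with no contact away from $\bar a$.* Write $e=e_{\bar a,\bar y}$ and $\bar\xi=\xi(\bar a,\bar y)$. By (1.5), the map $\sigma^+(x)=\sigma(x)+\eta\,\xi(x,\sigma(x))$ satisfies $v_\ell(x,\sigma^+(x))\ge\eta/4$ on $X$. Choose $\rho'>0$ such that

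$$
\kappa\beta_{\bar a}(x)\le\eta/2,\qquad|\sigma^+(x)-e(x)-\eta\bar\xi|\le\eta^2\qquad(x\in X,\ |x-\bar a|\le2\rho').
$$

Let $\lambda:X\to[0,1]$ be continuous, equal to $0$ for $|x-\bar a|\le\rho'$ and to $1$ for $|x-\bar a|\ge2\rho'$. Put $\zeta=(1-\lambda)\zeta_{\bar a,\bar y}+\lambda\sigma^+$. For $0<|x-\bar a|\le2\rho'$ we can write $\zeta=e+t\xi'$ with

$$
t=(1-\lambda)\kappa\beta_{\bar a}+\lambda\eta\in[\kappa\beta_{\bar a},\eta],\qquad
|\xi'-\bar\xi|\le\lambda\eta^2/t\le\eta .
$$

By (1.5) and the bound for $\sigma^+$, all $v_\ell(x,\zeta(x))$ are positive on $X\setminus\{\bar a\}$.

*Step 3: a finite-dimensional family.* We have $\zeta=e+\beta_{\bar a}p_0$, where $p_0$ is continuous on $X$ and equals $\kappa\bar\xi$ for $|x-\bar a|\le\rho'$. Take a polynomial map $p$ uniformly close to $p_0$ on $X$. For $(a,y)$ in a small compact neighborhood of $(\bar a,\bar y)$ in $\Gamma$, put

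$$
\hat\zeta_{a,y}=e_{a,y}+\beta_a\,p .
$$

For $|x-\bar a|\le\rho'$, estimate (1.5) applies with $t=\kappa\beta_a(x)$ and $\xi'=p(x)/\kappa$. On the compact set $\{x\in X\mid|x-\bar a|\ge\rho'\}$, the map $\hat\zeta_{a,y}$ is uniformly close to $\zeta$. So, if the approximation is good enough and the neighborhood small enough,

$$
\hat\zeta_{a,y}(a)=y,\qquad v_\ell(x,\hat\zeta_{a,y}(x))>0\quad(x\in X\setminus\{a\},\ \ell\in L).
$$

Finitely many such neighborhoods cover $\Gamma$, so only finitely many maps $p$ occur. The components of all the selections therefore lie in one finite-dimensional space $V\subset C^1(\mathbb R^n)$ containing the constants. For $\alpha=1$ it can be taken to consist of polynomials.

Define $T(x,z)=\sum_\nu\varphi_\nu(x)z_\nu$ with a basis of $V$. The coefficient vectors of the selections form a compact admissible set, and one of the selections passes through each point of $\Gamma$. Lemma 1.3 with $X'=X$ gives $Z$. ∎

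**Remarks.** (a) Without either convexity hypothesis a global model may fail to exist. Let $X=\{x\in\mathbb C\mid1\le|x|\le2\}$ and $Y(x)=\{y\in\mathbb C\mid\frac14-|y^2-x|^2\ge0\}$. Assumptions A, B and $\mathrm C_1$ hold. But there is no continuous selection $\sigma$, because $\sigma^2$ would have winding number $1$ along the unit circle.

(b) The model also preserves first order optimality conditions. Let $\hat x\in\mathcal U^0$ be feasible, let $z\in Z$ satisfy $g^0(\hat x,z)=0$, and put $y=T(\hat x,z)$. Then $y$ solves the lower level problem. Let $\mathcal L$ be its Lagrangian with the unique multipliers, so that $D_y\mathcal L(\hat x,y)=0$. Along $x\mapsto(x,T(x,z))$, each $u_k$ vanishes and each active $v_\ell$ has a local minimum at $\hat x$. Consequently

$$
D_xg^0(\hat x,z)=D_x\mathcal L(\hat x,y).
$$

Thus the active gradients of the model are exactly the Lagrangian gradients in the optimality condition of Jongen, Rückmann and Stein [8]. No fineness condition such as Assumption F of [13] is needed.

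In the convex case the local dimension can be lowered.

**Theorem 2.2.** *Under Assumptions A, B, $\mathrm C_1$ and D, every $\bar x\in X$ has a neighborhood in $X$ over which there is an affine model of dimension $q(n+1)$ with a convex regular index set.*

*Proof.* Again let $K=\emptyset$. By (1.5), $Y(\bar x)$ contains a point at which no constraint is active. After translations, $\bar x=0$ and all $v_\ell$ are at least some $\varepsilon_0>0$ near $(0,0)$. By (1.6), (1.7) and the local Lipschitz continuity of $v$, there is $C_1\ge0$ with

$$
v_\ell(x,e_{a,y}(x))\ge-C_1|x-a|^2\qquad((a,y)\in\Gamma,\ |x-a|\le2\rho).
$$

Put $\mu=(C_1+1)/\varepsilon_0$ and

$$
T(x,z)=(1-\mu|x|^2)z_0+\sum_{i=1}^nx_iz_i .
$$

Given $(a,y)\in\Gamma$, write $W=W(a,y)$ and define

$$
z_0=\frac{y-Wa}{1+\mu|a|^2},\qquad \zeta(x)=e_{a,y}(x)-\mu|x-a|^2z_0 .
$$

The constant term of $\zeta$ is $z_0$ and its quadratic part is $-\mu|x|^2z_0$. Hence $\zeta=T(\cdot,z)$, with $z$ depending continuously on $(a,y)$. Moreover $\zeta(a)=y$, and

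$$
\zeta(x)=(1-t)\,e_{a,y}(x)+t\,w,\qquad t=\mu|x-a|^2,\quad w=Wx+\mu|a|^2z_0 .
$$

Let $a,x$ lie in a sufficiently small compact neighborhood $X'$ of $0$ in $X$. Then $t\le1$, $v_\ell(x,w)\ge\varepsilon_0$, and $T(x,\cdot)$ is surjective. Concavity gives

$$
v_\ell(x,\zeta(x))\ge(\mu\varepsilon_0-C_1)|x-a|^2=|x-a|^2 .
$$

So the vectors $z$ with $a\in X'$ form a compact admissible set, and Lemma 1.3 applies. ∎

## 3. Sharpness, some counterexamples

The following obstructions hold for arbitrary compact index sets, regular or not. We begin with smoothness.

**Theorem 3.1.** *Let $n=1$, $q=2$, $K=\emptyset$ and $X=[-1,1]$.*

*(a) For every $N\ge1$ there are $\alpha>0$ and data satisfying A, B, $\mathrm C_\alpha$ and D which have no affine model of dimension at most $N$ over any neighborhood of $0$.*

*(b) There are $C^1$-data satisfying A, B and D which have no affine model of any dimension over any neighborhood of $0$.*

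*Proof.* (a) *Step 1: a rough curve.* Put $m=2N+3$, $\mathcal D=\{0,\dots,2m-1\}$ and $\pi(d)=(d,d^2,\dots,d^m)$. Any $m+1$ points of $\pi(\mathcal D)$ are affinely independent. By compactness there is $\mu>0$ such that, for every unit vector $\lambda\in\mathbb R^m$, any $m+1$ distinct digits include two with

$$
|\lambda\cdot(\pi(d)-\pi(d'))|\ge\mu. \tag{3.1}
$$

Choose $\Lambda\ge4m$ with $\operatorname{diam}\pi(\mathcal D)/(\Lambda-1)\le\mu/2$. Then choose $\alpha\in(0,1)$ with

$$
\Lambda^{\alpha Nm}<2. \tag{3.2}
$$

On the Cantor set of all $a=\sum_{k\ge1}d_k\Lambda^{-k}$ with $d_k\in\mathcal D$, define

$$
H(a)=\sum_{k\ge1}\Lambda^{-k\theta}\pi(d_k).
$$

If $a,b$ first differ at place $k$, with digits $d,d'$, then

$$
\tfrac12\Lambda^{-k}\le|a-b|\le2m\Lambda^{-k},\qquad
\big|H(a)-H(b)-\Lambda^{-k\theta}(\pi(d)-\pi(d'))\big|\le\tfrac\mu2\Lambda^{-k\theta}. \tag{3.3}
$$

In particular $|H(a)-H(b)|\le C|a-b|^{1+\alpha}$. By Whitney's extension theorem [11, Chapter VI], a function on a compact set with this property has a compactly supported $C^{1,\alpha}$-extension. We denote it by $H=(H_1,\dots,H_m)$.

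*Step 2: the index sets.* Choose smooth functions $\psi_1,\dots,\psi_m$ with disjoint supports in $(0,1)$, where $\psi_i=1$ near a point $t_i$. Take $\varepsilon>0$ with $\varepsilon\sum_i\|H_i\|_{C^1}\|\psi_i\|_{C^2}\le1$, and put

$$
v_1(x,y)=y_2-y_1^2+\varepsilon\sum_{i=1}^mH_i(x)\psi_i(y_1),\qquad v_2(x,y)=4-y_2 .
$$

Both functions are concave in $y$. They are active together only at $y=(\pm2,4)$, where their gradients are independent. Thus A, B, $\mathrm C_\alpha$ and D hold. For $\omega_i=(2t_i,-1)^T$, the maximum of $\omega_i\cdot y$ over $Y(x)$ is attained at $y_1=t_i$, so

$$
\max_{y\in Y(x)}\omega_i\cdot y=t_i^2+\varepsilon H_i(x). \tag{3.4}
$$

*Step 3: counting.* Suppose $(T,Z)$ is an affine model of dimension $N$ over $[0,\Lambda^{-k_0}]$. Smaller dimensions are included by adding zero coordinates. Let $S_R$ consist of the $(2m)^R$ points of the Cantor set whose digits vanish outside the places $k_0<k\le k_0+R$. Constants below do not depend on $R$ or $\delta$.

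For $a\in S_R$, let $z_i(a)$ maximize $\omega_i\cdot T(a,\cdot)$ on $Z$. Given $0<\delta\le1$, partition $Z^m$ into at most $C\delta^{-Nm}$ sets of diameter at most $\delta$. Divide $S_R$ into classes according to the set containing $(z_1(a),\dots,z_m(a))$.

Fix a class and a point $(z_1,\dots,z_m)$ of the corresponding set. Since $m>2N+2$, there is a unit vector $\lambda$ with

$$
\sum_i\lambda_i\omega_i=0,\qquad\sum_i\lambda_i\omega_iz_i^T=0 .
$$

Then $\sum_i\lambda_i\,\omega_i\cdot T(x,z_i)=0$ for all $x$.

Let $a,b$ belong to the class. By (3.4), the number $\varepsilon(H_i(b)-H_i(a))$ lies between the values of $\omega_i\cdot(T(b,z)-T(a,z))$ at $z=z_i(a)$ and at $z=z_i(b)$. As $A$ is Lipschitz on the interval, both differ from the value at $z=z_i$ by at most $C\delta|a-b|$. Therefore

$$
|\lambda\cdot(H(b)-H(a))|\le C'\delta\,|a-b|. \tag{3.5}
$$

Suppose the class contains $m+1$ points which agree before some place $k$ and have distinct digits there. By (3.1) and (3.3), two of them satisfy

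$$
|\lambda\cdot(H(b)-H(a))|\ge\tfrac\mu2\Lambda^{-k\theta}\ge\tfrac{\mu}{4m}\Lambda^{-\alpha(k_0+R)}|a-b| .
$$

This contradicts (3.5) if $\delta=c\,\Lambda^{-\alpha R}$ with a small constant $c>0$.

For this $\delta$, the digit tree of each class has at most $m$ branches at each node, so the class has at most $m^R$ points. There are thus at least $2^R$ classes. It follows that $2^R\le C''\Lambda^{\alpha NmR}$ for all $R$, contrary to (3.2).

(b) For each $N$, construct the perturbation of Step 2 with supports in $(2^{-N},2^{1-N})$ and with the bound $2^{-N}$ in place of $1$. Add all these perturbations to $y_2-y_1^2$. The resulting $v_1$ is $C^1$ and concave in $y$, and A and B hold as before. Formula (3.4) remains true for every $N$, so Step 3 excludes every dimension. ∎

That nonlinear equalities generally obstruct polynomial selections was noted in [9]. They can obstruct every affine model.

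**Example 3.2.** Let $n=1$, $q=2$ and $X=[-1,1]$. Choose smooth $\psi_1,\psi_2,\dots$ with disjoint supports in $(0,1)$ and $\psi_i=1$ near $t_i$. Put

$$
u(x,y)=y_2-\sum_{i\ge1}\varepsilon_ix^i\psi_i(y_1),\qquad v(x,y)=1-y_1^2,
$$

where $\varepsilon_i>0$ decreases so fast that $u\in C^\infty$. Assumptions A, B and D hold.

In an affine model near $0$, choose $z$ with $T(0,z)=(t_i,0)$. By continuity, the second component of $T(\cdot,z)$ equals $\varepsilon_ix^i$ near $0$. These infinitely many independent germs would lie in a space of dimension at most $N+1$. So no affine model exists.

Finally, the local dimensions obtained for $\alpha=1$ are optimal.

**Theorem 3.3.** *There are $C^\infty$-data with $K=\emptyset$, satisfying A and B on a ball around $0$, for which every affine model over a neighborhood of $0$ has dimension at least $q(n+2)$. For $q\ge2$ there are such data which also satisfy D and for which the dimension is at least $q(n+1)$.*

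*Proof.* Say that $Y$ has a *vertex* $(p,W,b,\mathcal K)$ if $\mathcal K$ is a simplicial cone and, for $(x,y)$ near $(0,p)$,

$$
y\in Y(x)\iff y\in p+Wx+|x|^2b+\mathcal K .
$$

Given an affine model, choose $z\in Z$ with $T(0,z)=p$. For small $x$,

$$
T(x,z)-p-Wx\in|x|^2b+\mathcal K. \tag{3.6}
$$

As $\mathcal K$ contains no line, $D_xT(0,z)=W$. So the affine map $\mathcal J(z)=(T(0,z),D_xT(0,z))$ takes the value $(p,W)$. If the pairs $(p,W)$ of the vertices affinely span $\mathbb R^q\times\mathbb R^{q\times n}$, the linear part of $\mathcal J$ has rank $q(n+1)$.

*The convex case.* Let $q\ge2$. Choose distinct unit vectors $p_0,\dots,p_{q(n+1)}$, the first $q+1$ forming a regular simplex. Let $W_0=\dots=W_q=0$, and let the other $W_j$ be a basis of $\mathbb R^{q\times n}$. The pairs $(p_j,W_j)$ form an affine basis. For each $j$ choose a basis $\omega_{j1},\dots,\omega_{jq}$ of $\mathbb R^q$ consisting of vectors close to $p_j$, and put

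$$
Y(x)=\{y\mid\omega_{ji}\cdot(p_j+W_jx-y)\ge0\ \text{ for all }j,i\}.
$$

These polyhedra are bounded, because the normals positively span $\mathbb R^q$. At $(0,p_j)$ only the $q$ constraints of group $j$ are active.

Keeping the normals fixed, move the $p_j$ slightly so that the numbers $\omega_{ji}\cdot p_j$ are generic. The preceding properties persist, and no linearly dependent family of constraints is active at a common point of $Y(0)$. Thus A, B and D hold on a small ball, and $N\ge q(n+1)$.

*The general case.* Any finite list of vertices with distinct points $p$ can be realized by disjoint small simplices, each translated by its own $Wx+|x|^2b$. Let the $j$-th moving simplex be given by $l_{ji}(x,y)\ge0$ $(0\le i\le q)$, with $l_{ji}$ affine in $y$. Take smooth $\chi_j:\mathbb R^q\to[0,1]$ with disjoint supports, equal to $1$ near the respective simplex at $x=0$. For small $x$, the functions

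$$
v_i=\sum_j\chi_jl_{ji}-\Big(1-\sum_j\chi_j\Big)\qquad(0\le i\le q)
$$

describe the union of the simplices and satisfy LICQ.

First prescribe vertices whose pairs $(p,W)$ form an affine basis. Next choose simplicial cones $\mathcal K_i$ containing the unit vectors $\mathbf e_i$ $(1\le i\le q)$, so narrow that any nonzero vectors taken one from each are independent. For each $i$ add three vertices at new positions:

$$
(p^i+d,\,0,\,\mathbf e_i,\,\mathcal K_i),\qquad(p^i-d,\,0,\,\mathbf e_i,\,\mathcal K_i),\qquad(p^i,\,0,\,0,\,-\mathcal K_i).
$$

Let $z_i^+,z_i^-,z_i^0$ be corresponding indices, and put $w_i=z_i^++z_i^--2z_i^0$. Then $w_i$ lies in the kernel of the linear part of $\mathcal J$. By (3.6), for small $x\ne0$,

$$
A(x)w_i\in2|x|^2\mathbf e_i+\mathcal K_i\subseteq\mathcal K_i\setminus\{0\}.
$$

So $w_1,\dots,w_q$ are independent, and $N\ge q(n+1)+q$. ∎

## 4. Concluding remark

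Under LICQ, with Hölder continuous derivatives and affine equality constraints of full rank, the passage from a generalized to an ordinary semi-infinite problem can be made affine in the index. Convexity and LICQ of the lower level problem are then kept together. The price is a larger index space, whose worst-case local dimension we have determined for Lipschitz derivatives and bounded index sets (for $q\ge2$ in the convex case).

The dimension of the global model in Theorem 2.1 depends on the data. By Theorem 3.1 the local dimension cannot stay bounded as $\alpha\to0$, but we have not determined its exact growth. The regular index sets come from an existence proof, and finding descriptions of them that are cheap to evaluate remains open.

## References

[1] Assouad P. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France*, **111**, 1983, 429–448.

[2] Aubin J.-P., Frankowska H. *Set-Valued Analysis.* Birkhäuser, Boston, 1990.

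[3] Azagra D., Ferrera J. Every closed convex set is the set of minimizers of some $C^\infty$-smooth convex function. *Proc. Amer. Math. Soc.*, **130**, 2002, 3687–3692.

[4] Bony J.-M. Calcul symbolique et propagation des singularités pour les équations aux dérivées partielles non linéaires. *Ann. Sci. École Norm. Sup.*, **14**, 1981, 209–246.

[5] Burago D., Ivanov S. Isometric embeddings of Finsler manifolds. *St. Petersburg Math. J.*, **5**, 1994, 159–169.

[6] Diehl M., Houska B., Stein O., Steuermann P. A lifting method for generalized semi-infinite programs based on lower level Wolfe duality. *Comput. Optim. Appl.*, **54**, 2013, 189–210.

[7] Hu X., Nie J. Polynomial optimization relaxations for generalized semi-infinite programs. arXiv:2303.14308, 2023.

[8] Jongen H. Th., Rückmann J.-J., Stein O. Generalized semi-infinite optimization: a first order optimality condition and examples. *Math. Programming*, **83**, 1998, 145–158.

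[9] Nie J., Wang L., Ye J. J., Zhong S. A Lagrange multiplier expression method for bilevel polynomial optimization. arXiv:2007.07933, 2020.

[10] Schwientek J., Seidel T., Küfer K.-H. A transformation-based discretization method for solving general semi-infinite optimization problems. *Math. Methods Oper. Res.*, **93**, 2021, 83–114.

[11] Stein E. M. *Singular Integrals and Differentiability Properties of Functions.* Princeton University Press, 1970.

[12] Still G. Generalized semi-infinite programming: theory and methods. *European J. Oper. Res.*, **119**, 1999, 301–313.

[13] Weber G.-W. Generalized semi-infinite optimization: on some foundations. *Computational Technologies*, **4**, no. 3, 1999, 41–61.
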